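# Adversarial Contextual Bandits Were Kernelized All Along

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider contextual bandits with i.i.d. contexts and losses that an adversary picks from an arbitrary known class $\mathcal F$, where the learner competes with all policies. Linear and kernel models are known to suffice for learning in this setting. We prove that they are also necessary for fast rates. First, we determine the minimax regret of every finite or Lipschitz-parametric class from the eigenvalues of its random-feature kernels, up to factors polynomial in the number of actions $K$, the description length of the class, and $\ln T$. Second, for a finite class, the best constant in a $T^{2/3}$ regret bound is the cube root of the smallest radius of an RKHS ball containing the class, up to $K$ and powers of $\ln|\mathcal F|$. Any class with regret $O(T^\alpha)$ for some $\alpha<2/3$ lies in the ball of a kernel with polynomial eigendecay, and $\widetilde O(\sqrt T)$ regret is equivalent to stretched-exponential eigendecay. Third, for losses computed by small circuits, regret $T^\alpha$ with $1/2<\alpha<2/3$ implies that a polynomial-size kernel method attains the exponent $1/(4(1-\alpha))$. If one-way functions exist, this exponent cannot be improved in general, and at $\alpha=2/3$ it jumps to one.

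## 1 Introduction

Contextual bandits model repeated decisions with side information. The learner sees a context, picks one of $K$ actions, and receives feedback about that action only. Since a context may never recur, learning requires a model of how the loss varies across contexts.

When the expected loss is fixed over time, almost any model will do. A class of $N$ candidate loss functions can be learned with regret $\widetilde O(\sqrt{KT\ln N})$, whatever the functions look like (Agarwal et al., 2012; Foster and Rakhlin, 2020). Linear and kernel models are only two examples in this theory.

The picture is narrower when the contexts are i.i.d. and the loss function changes adversarially. Neu and Olkhovskaya (2020) obtained $\sqrt T$ regret for linear losses, and their results were strengthened by Liu et al. (2023) and van Erven et al. (2025). Neu, Olkhovskaya and Vakili (2024) treated losses in a reproducing kernel Hilbert space (RKHS). Their regret is $\widetilde O(KT^{\frac12(1+\frac1c)})$ when the eigenvalues decay as $j^{-c}$, and $\widetilde O(K\sqrt T)$ when they decay exponentially. Kernel losses have also been studied without contexts (Iwazaki, 2026; Zhang et al., 2026). Another line of work drops the loss model and competes with a finite set of policies instead (Auer et al., 2002; Banihashem and Hajiaghayi, 2026). These works leave open which other loss models can be learned, and at what rate.

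We answer this question by showing that, at fast rates, there are no other models. For illustration, fix $K$ and consider classes whose members are computed by circuits of size $\mathrm{poly}(n)$. Our results give the following classification. Its last column assumes that one-way functions exist.

| Regret $\mathrm{poly}(n)\,T^\alpha$ is possible for | if and only if the class | Best exponent that efficient learners can guarantee for all such classes |
|---|---|---|
| $\frac12<\alpha<\frac23$ | lies in an RKHS ball of radius $\mathrm{poly}(n)$ with eigendecay exponent $\frac{3-4\alpha}{2\alpha-1}$ | $\frac1{4(1-\alpha)}$ |
| $\alpha=\frac23$ | lies in an RKHS ball of radius $\mathrm{poly}(n)$ | $1$ |
| $\alpha=\frac34$ | is arbitrary | $1$ |

Behind this table is a spectral formula for the minimax regret of a general class. As an application, we show that logistic losses, which have $\sqrt T$ regret in the stochastic setting, have optimal exponent $2/3$ or $3/4$ here, depending on the norm of the parameter.

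Our argument starts from the fact that a randomizing adversary can present the learner with the convex hull of $\mathcal F$, a principle developed in general by Foster et al. (2022). Small regret then excludes large cubes from the coordinate projections of this hull. A variant of a volume inequality of Vershynin (2005) turns this into bounds on all minors of the loss matrix. We pass from minors to Hilbert space factorizations as Matoušek et al. (2020) do in discrepancy theory. To obtain a single kernel whose eigenvalues decay under every context distribution, we apply this step to the residuals of a penalized maximal-volume approximation (cf. Goreinov and Tyrtyshnikov, 2001).

The closest precedent for our spectral formula is the work of Zhang (2013), who characterized fixed-design regression over $\ell_1$ balls by Kolmogorov widths. We use his idea of treating a low-dimensional projection and its residual separately. Widths were related to the entropy of convex hulls by Li and Siegel (2024), and to random-feature spectra by Wu and Long (2022). Obstructions to embedding function spaces in an RKHS were studied by Schölpple and Steinwart (2023).

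Section 2 sets up the problem, and Section 3 states our results and algorithm. Section 4 contains the analysis, and Section 5 discusses its scope.

**Notation.** We write $C$ for absolute constants and $C_c$ for constants depending only on $c$. Their values may change from line to line. The singular values of a matrix $E$ are $s_1(E)\ge s_2(E)\ge\cdots$, padded with zeros. For $S\succeq0$, we let $\|v\|_S^2=\langle v,Sv\rangle$. An $\varepsilon$-net of a set is a subset that is within distance $\varepsilon$ of every point of the set.

## 2 Preliminaries

### 2.1 Adversarial contextual bandits

Fix a context space $\mathcal X$, an integer $K\ge2$, and a class $\mathcal F\ne\{0\}$ of functions from $\mathcal X$ to $[-1,1]$. All functions and strategies are assumed measurable. We normalize the class so that $0\in\mathcal F$, since subtracting one fixed function from all losses does not affect the regret. Each round $t=1,\dots,T$ has four steps.

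1. The adversary picks $\ell_t$ with $\ell_t(\cdot,a)\in\mathcal F$ for every $a\in[K]$. The choice may be random and may depend on earlier rounds.
2. A context $X_t\sim\mathcal D$ is drawn independently of $\ell_t$ and the past.
3. The learner sees $X_t$ and picks $A_t\in[K]$.
4. The learner observes $Y_t\in[-2,2]$, whose conditional mean given everything so far is $\ell_t(X_t,A_t)$.

The regret is
$$R_T=\sup_{\pi:\mathcal X\to[K]}\mathbb E\Big[\sum_{t=1}^T\big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi(X_t))\big)\Big].$$
The minimax regret $R_T^*=R_T^*(\mathcal F)$ is the infimum, over learners that know $\mathcal F$, $K$ and $T$, of the worst case over $\mathcal D$, the adversary and the noise. All our lower bounds hold even if the learner also knows $\mathcal D$. Our upper bounds include exact feedback. A converse needs some noise, because one exact real number can encode a whole loss function.

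### 2.2 Kernels associated with a loss class

We identify $\mathcal F$ with the possibly infinite matrix whose $(f,x)$ entry is $f(x)$. Let $E$ be any matrix, and let $P$ and $\mathcal D$ be finitely supported distributions on its rows and columns. We write $E_{P,\mathcal D}$ for the finite matrix with entries $\sqrt{P(f)\mathcal D(x)}\,E(f,x)$. The *spectrum* of $\mathcal F$ is
$$\mu_k(\mathcal F)=\sup_{P,\mathcal D}s_k(\mathcal F_{P,\mathcal D})^2,\qquad \sigma_k=\sqrt{\mu_k(\mathcal F)}.$$
Thus $\mu_k(\mathcal F)$ is the largest possible $k$th Mercer eigenvalue of a random-feature kernel $\mathbb E_{f\sim P}[f(x)f(x')]$. These kernels have trace at most one, so $\mu_k(\mathcal F)\le1/k$ for every class.

A kernel $\kappa$ *covers* $\mathcal F$ if $\mathcal F$ lies in the unit ball of its RKHS. Equivalently, $\kappa(x,x')=\langle\varphi(x),\varphi(x')\rangle$ and each $f\in\mathcal F$ equals $\langle\theta_f,\varphi(\cdot)\rangle$ with $\|\theta_f\|\le1$. We write $\mu_k(\kappa)$ for the supremum, over all $\mathcal D$, of the $k$th eigenvalue of the integral operator of $\kappa$ on $L_2(\mathcal D)$.

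For a matrix $E$, let $\gamma(E)$ be the least $B$ such that $E(f,x)=\langle u(f),v(x)\rangle$ for Hilbert space vectors with $\|u(f)\|\le1$ and $\|v(x)\|\le B$. Then $\gamma(\mathcal F)$ is the smallest radius of an RKHS ball that contains $\mathcal F$, among kernels with $\kappa(x,x)\le1$. We will use the dual formula of Lee et al. (2008), recalled in Appendix A:
$$\gamma(E)=\sup_{P,\mathcal D}\sum_js_j(E_{P,\mathcal D}).\tag{1}$$
It shows that $\gamma$ is subadditive and that $\sup_kk\sigma_k\le\gamma(\mathcal F)\le\sum_k\sigma_k$.

Finally, we measure description length by $h_T=\ln(eT|\mathcal F'|)$, where $\mathcal F'$ is a smallest $1/T$-net of $\mathcal F$ in the supremum norm. For a finite class, $h_T\le\ln(eT|\mathcal F|)$. For a class that is Lipschitz in $n$ bounded parameters, $h_T=\widetilde O(n)$.

## 3 Algorithm and main results

Our first result shows that the spectrum determines the regret.

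**Theorem 1.** *For every class $\mathcal F$ and all $k,T\ge1$,*
$$\frac1C\min\Big\{\sqrt{\tfrac{kT}{\ln(eT)}},\ T\sigma_k\Big\}\le R_T^*\le CK\Big(\sqrt{kT\,h_T\ln(eT)}+T\sigma_k\Big).$$
*In particular, if $d_T$ is the number of indices $k$ with $\mu_k(\mathcal F)\ge k/T$, then*
$$\frac1C\sqrt{\frac{Td_T}{\ln(eT)}}\le R_T^*\le CK\sqrt{T(d_T+1)\,h_T\ln(eT)}.$$

The next two results show that the RKHS assumption and the eigendecay assumption are both consequences of small regret.

**Theorem 2.** *Every class satisfies*
$$\gamma(\mathcal F)\le C\sum_{T\ge1}\big(R_T^*/T\big)^3.$$
*Every finite class satisfies*
$$\frac{\gamma(\mathcal F)}{C\ln|\mathcal F|}\le\sup_{T\ge1}\Big(\frac{R_T^*}{T^{2/3}}\Big)^3\le CK^3\max\{\gamma(\mathcal F),1\}\ln^2|\mathcal F|.$$

**Theorem 3.** *Let $c\ge1$ and $\alpha_c=\frac12\big(1+\frac1{c+1}\big)$. Each inequality below is meant for all $T$ or all $k$.*

*(a) If $R_T^*\le AT^{\alpha_c}$, then $\mu_k(\mathcal F)\le C_cA^{2c+2}k^{-c}$. Conversely, if $\mu_k(\mathcal F)\le A^{2c+2}k^{-c}$ with $A\ge1$, then $R_T^*\le C_cKAH^{1-\alpha_c}T^{\alpha_c}$ with $H=h_T\ln(eT)$. For a finite class one may also take $H=\ln^2|\mathcal F|$.*

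*(b) Let $c>2$. If $\mu_k(\mathcal F)\le gk^{-c}$, then $\mathcal F$ is covered by a bounded kernel with $\mu_k(\kappa)\le C_c\,g\,k^{-(c-1)}\ln^4(ek)$. Conversely, if $\mathcal F$ is covered by a kernel with $\mu_k(\kappa)\le gk^{-(c-1)}$, then $\mu_k(\mathcal F)\le2^cgk^{-c}$.*

*(c) We have $R_T^*=\widetilde O(\sqrt T)$ if and only if $\mathcal F$ is covered by a kernel with $\mu_k(\kappa)=O(\exp(-k^q))$ for some $q>0$. If $R_T^*\le A\sqrt T$, then the linear span of $\mathcal F$ has dimension at most $64A^2$.*

The learner behind Theorem 1 runs Exp4 on exponentially many policies. The kernel of Theorem 3(b) offers an efficient alternative, because its first $m$ features are linear combinations of $O(m)$ members of $\mathcal F$. We give these features to the algorithm below. It keeps the design of Neu et al. (2024): log-barrier FTRL in every context, optimistic loss estimates, and sampling access to $\mathcal D$. In place of their exploration bonus, it uses the inverse-probability bonus of Exp3.P (Auer et al., 2002).

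> **Algorithm 1: RidgeFTRL**
>
> **Parameters:** features $\varphi:\mathcal X\to\mathbb R^m$, learning rate $\eta>0$, sample size $M$, and $\beta\le1/(4K)$ with $1/\beta$ an integer.
>
> **For** $t=1,\dots,T$:
>
> 1. For any context $x$, let $p_t(\cdot|x)$ minimize $\sum_a\ln(1/p_a)+\eta\sum_ap_a\sum_{\tau<t}\widehat\ell_\tau(x,a)$ over the simplex. Round it deterministically to a distribution $\pi_t(\cdot|x)\ge(1-2K\beta)p_t(\cdot|x)$ whose entries are positive multiples of $\beta$.
> 2. Observe $X_t$, play $A_t\sim\pi_t(\cdot|X_t)$, and observe $Y_t$.
> 3. Draw fresh contexts $X(1),\dots,X(M)\sim\mathcal D$. For each $a$, set
> $$S_{t,a}=2\beta^2I+\frac1M\sum_{i=1}^M\pi_t(a|X(i))\,\varphi(X(i))\varphi(X(i))^\top.$$
> 4. Set $\widehat\theta_{t,a}=S_{t,a}^{-1}\varphi(X_t)Y_t\,\mathbb I\{A_t=a\}$ and $\widehat\ell_t(x,a)=\langle\widehat\theta_{t,a},\varphi(x)\rangle-\beta/\pi_t(a|x)$.

A *circuit class* is a sequence $(\mathcal F_n)$ in which every $f\in\mathcal F_n$ is computed by a Boolean circuit of size $\mathrm{poly}(n)$. Contexts are strings of $\mathrm{poly}(n)$ bits, and losses and feedback are binary fractions of $\mathrm{poly}(n)$ bits. In particular, $\ln|\mathcal F_n|\le\mathrm{poly}(n)$. A learner is *efficient* if, for each $n$ and $T$, it is implemented by a randomized circuit of size $\mathrm{poly}(n,T)$ that may draw samples from $\mathcal D$. The circuit may depend on the class, but not on $\mathcal D$ or the adversary.

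**Theorem 4.** *Fix $K\ge2$ and $c\ge2$. Let $\mathfrak C_c$ be the set of circuit classes with $R_T^*(\mathcal F_n)\le\mathrm{poly}(n)\,T^{\alpha_c}$.*

*(a) If $c>2$, every class in $\mathfrak C_c$ has an efficient learner with regret $\mathrm{poly}(n,\ln T)\,T^{\frac12(1+\frac1c)}$.*

*Suppose further that there are one-way functions secure against polynomial-size circuits.*

*(b) If $c>2$, some class in $\mathfrak C_c$ has no efficient learner with regret $\mathrm{poly}(n)\,T^\omega$ for any $\omega<\frac12(1+\frac1c)$.*

*(c) Some class in $\mathfrak C_2$ has no efficient learner with regret $\mathrm{poly}(n)\,T^\omega$ for any $\omega<1$.*

Here $\frac12(1+\frac1c)=\frac1{4(1-\alpha_c)}$, which tends to $3/4$ as $c\downarrow2$. The efficient exponent is therefore discontinuous at $\alpha_2=2/3$.

Our last statement concerns logistic losses, which we center by using $\tanh$.

**Corollary 5.** *Fix $K$, let $\mathcal X$ be the unit ball of $\mathbb R^n$, and let $\mathcal F=\{\tanh\langle w,\cdot\rangle:\|w\|\le r\}$. The smallest $\alpha$ for which $R_T^*\le\mathrm{poly}(n,\ln T)\,T^\alpha$ is $2/3$ if $r=1$, and $3/4$ if $r=\sqrt n$.*

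## 4 Analysis

We first develop the tools and then assemble the theorems. Lemma 6 and Corollary 5 are proved in Appendix B. We use two auxiliary quantities.

- $\varepsilon_k$ is the supremum of all $\varepsilon\ge0$ such that, for some $x_1,\dots,x_k$, the convex hull of $\{(f(x_1),\dots,f(x_k)):f\in\mathcal F\}$ contains a translate of $[0,\varepsilon]^k$. Thus $2\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$.
- $\Delta_k(E)$ is the supremum of the absolute values of the $k\times k$ minors of $E$, or zero if there are none.

### 4.1 From regret to determinants

We begin with a standard testing bound.

**Lemma 6.** *Let $\mathcal D$ be uniform on distinct contexts $x_1,\dots,x_k$. Let $\rho>0$ and $|z_i|+\rho\le1$, and let $\xi$ be uniform on $\{\pm1\}^k$. Suppose that $Y_t\in\{\pm2\}$ has mean $z_i+\rho\xi_i\mathbb I\{A_t=1\}$, given $\xi$, the learner's history, $X_t=x_i$ and $A_t$. Call round $t$ a mistake if $A_t$ does not minimize this mean. If $4T\rho^2\le k$, then for every learner, each round $t\le T$ is a mistake with probability at least $1/4$.*

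Take a cube of side $\varepsilon>0$ and center $z$ as in the definition of $\varepsilon_k$, and let $\rho=\frac12\min\{\varepsilon,\sqrt{k/T}\}$. Both $z+\rho\xi$ and $z$ are means of finitely supported distributions on $\mathcal F$. In every round, the adversary independently draws $\ell_t(\cdot,1)$ from the first distribution and the other losses from the second. This realizes the setting of Lemma 6, and each mistake costs $\rho$. Hence
$$R_T^*\ge\tfrac18\min\{T\varepsilon_k,\sqrt{kT}\}\qquad\text{for all }k,T.\tag{2}$$

The next lemma shows that small cubes force small determinants.

**Lemma 7.** *For every $k$, we have $\Delta_k(\mathcal F)\le k!\prod_{i=1}^k4\varepsilon_{\lceil i/2\rceil}$.*

*Proof.* Let $W_k$ be the supremum of the volumes of the polytopes
$$Q=\operatorname{conv}\{(f(x_1),\dots,f(x_k)):f\in\mathcal G\}$$
over finite $\mathcal G\subseteq\mathcal F$ and all choices of points, and let $W_0=1$. Since $0\in\mathcal F$, these polytopes include simplices with a vertex at the origin, so $\Delta_k(\mathcal F)\le k!\,W_k$. We prove by induction that $W_k\le\prod_{i\le k}4\varepsilon_{\lceil i/2\rceil}$.

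Fix $\varepsilon>0$. For a compact convex set $S$ and a coordinate $i$, let $S'=S\cap(S-\varepsilon e_i)$, and let $S''$ be the projection of $S$ that deletes coordinate $i$. A line parallel to $e_i$ meets $S$ in an interval, which becomes shorter by at most $\varepsilon$ in $S'$. Therefore
$$\operatorname{vol}(S)\le\operatorname{vol}(S')+\varepsilon\operatorname{vol}(S''),$$
where a nonempty set in dimension zero has volume one. Starting from $Q$, apply this to each coordinate in turn. The result is
$$\operatorname{vol}(Q)\le\sum_{I\subseteq[k]}\varepsilon^{k-|I|}\operatorname{vol}(S_I),$$
where $S_I\subseteq\mathbb R^I$ is obtained by using the first operation for $i\in I$ and the second for $i\notin I$.

Convexity gives $S'+[0,\varepsilon]e_i\subseteq S$, and projections preserve inclusions. Hence $S_I+[0,\varepsilon]^I$ lies in the projection of $Q$ onto $\mathbb R^I$. It follows that $\operatorname{vol}(S_I)\le W_{|I|}$, and that $S_I$ is empty whenever $I\ne\emptyset$ and $\varepsilon>\varepsilon_{|I|}$. Put $m=\lceil k/2\rceil$ and let $\varepsilon\downarrow\varepsilon_m$. Then
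$$W_k\le\sum_{j<m}\binom kj\varepsilon_m^{k-j}W_j\le\sum_{j<m}\binom kj4^j\prod_{i\le k}\varepsilon_{\lceil i/2\rceil}\le4^k\prod_{i\le k}\varepsilon_{\lceil i/2\rceil}.$$
We used the induction hypothesis, the bound $\varepsilon_m\le\varepsilon_{\lceil i/2\rceil}$ for $i\le k$, and $4^j\le2^k$ for $j<m$. ∎

**Lemma 8.** *For every matrix $E$ and all $P,\mathcal D$, we have $\prod_{j\le k}s_j(E_{P,\mathcal D})\le\Delta_k(E)/k!$. Moreover, $\Delta_k(\mathcal F)\le k^k\prod_{j\le k}\sigma_j$.*

*Proof.* By the Cauchy–Binet formula, the $k$th elementary symmetric polynomial of the squared singular values is the sum of the squared $k\times k$ minors. Thus
$$\prod_{j\le k}s_j(E_{P,\mathcal D})^2\le\Delta_k(E)^2\sum_{|I|=k}\prod_{f\in I}P(f)\sum_{|J|=k}\prod_{x\in J}\mathcal D(x).$$
Each of the two sums is at most $1/k!$. For the second claim, put uniform weights on the rows and columns of a $k\times k$ submatrix. This divides the submatrix by $k$. ∎

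Lemmas 7 and 8 together give
$$\sigma_k\le4\Big(\prod_{i\le k}\varepsilon_{\lceil i/2\rceil}\Big)^{1/k}.\tag{3}$$

### 4.2 Covering the convex hull

**Lemma 9.** *Let $\mathcal F'\subseteq\mathcal F$ be finite and $\mathcal D$ finitely supported. Suppose that $0<\rho\le1$ and $\sigma_k\le\rho$, and let $m=\lceil k\ln(e/\rho^2)\rceil$. Then $\operatorname{conv}\mathcal F'$ has a $6\rho$-net in $L_2(\mathcal D)$ of size at most $(3|\mathcal F'|/\rho)^m$.*

*Proof.* Pick $f_1,\dots,f_m\in\mathcal F'$ greedily, so that $f_j$ maximizes the distance $r_j$ to the span of its predecessors. The distances are nonincreasing. Let $\Pi$ be the orthogonal projection onto the span of all $m$ functions. Then $\|f-\Pi f\|\le r_m$ for all $f\in\mathcal F'$.

We claim that $r_m^2\le em\rho^2$. We may assume $r_m>0$. If $P$ is uniform on $f_1,\dots,f_m$, the squared singular values of $\mathcal F_{P,\mathcal D}$ are the eigenvalues of the Gram matrix divided by $m$. The Gram determinant is $\prod_jr_j^2$. All these singular values are at most one, and those from the $k$th onward are at most $\rho$. Hence
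$$(r_m^2/m)^m\le\prod_{j\le m}s_j(\mathcal F_{P,\mathcal D})^2\le\rho^{2(m-k)}\le(e\rho^2)^m,$$
which proves the claim.

Now let $u=\sum_fw_ff\in\operatorname{conv}\mathcal F'$. The vector $\Pi u$ lies in a unit ball of dimension at most $m$, which has a $\rho$-net of size at most $(3/\rho)^m$. For the residual we use Maurey's sampling argument. The average of $f-\Pi f$ over $m$ independent draws $f\sim w$ has mean squared distance at most $r_m^2/m\le e\rho^2$ from $u-\Pi u$. There are at most $|\mathcal F'|^m$ such averages.

So $(3|\mathcal F'|/\rho)^m$ balls of radius $(1+\sqrt e)\rho<3\rho$ cover the hull. Choose one point of the hull in each ball that meets it. ∎

### 4.3 Building the kernel

Formula (1) already turns bounds on minors into a kernel, but it says nothing about eigendecay. To obtain decay, we remove a low-rank part in such a way that all minors of the residual are small.

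**Lemma 10.** *Suppose that $\delta_1\ge\delta_2\ge\cdots>0$ and $\Delta_j(\mathcal F)\le\delta_j^j$ for all $j$. For every $k\ge1$, there is a decomposition $\mathcal F=L_k+E_k$ such that the rows of $L_k$ lie in the span of fewer than $k$ members of $\mathcal F$, and*
$$\gamma(E_k)\le\Gamma_k:=2e\sum_{j\ge1}\frac{\min\{\delta_k,\delta_j\}}j.$$

*Proof.* Give each $r\times r$ submatrix $U$ of $\mathcal F$ the score $|\det U|/\delta_k^r$. The empty submatrix has score one. Submatrices of size at least $k$ have score at most one, and the other scores are bounded. We can therefore choose $U=(f_i(x_l))_{i,l\le r}$ with $r<k$ whose score is at least one and at least half of the supremum. Define
$$L_k(f,x)=\big(f(x_1),\dots,f(x_r)\big)\,U^{-1}\big(f_1(x),\dots,f_r(x)\big)^\top,\qquad E_k=\mathcal F-L_k.$$

By the Schur complement formula, each $j\times j$ minor of $E_k$ equals $\det U'/\det U$, where $U'$ is $U$ bordered by the corresponding $j$ rows and columns of $\mathcal F$. By the choice of $U$, its absolute value is at most $2\delta_k^j$. If $j\ge k$, we also have
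$$|\det U'|\le\delta_{r+j}^{r+j}\le\delta_k^r\delta_j^j\qquad\text{and}\qquad|\det U|\ge\delta_k^r.$$
Thus $\Delta_j(E_k)^{1/j}\le2\min\{\delta_k,\delta_j\}$ for every $j$. By Lemma 8 and $j!\ge(j/e)^j$, the $j$th singular value of any weighting of $E_k$ is at most $2e\min\{\delta_k,\delta_j\}/j$. Now apply (1). ∎

**Lemma 11.** *In the setting of Lemma 10, define for $m\ge0$*
$$\Lambda(m)=4\sum_{l\ge0:\ 2^l>m/8}(l+2)^2\,\Gamma_{2^l}^2,$$
*and suppose that $\Lambda(0)<\infty$. There is a map $\varphi:\mathcal X\to\ell_2$ whose kernel $\kappa$ covers $\mathcal F$ and which satisfies, for all $m\ge0$,*
$$\sup_x\sum_{j>m}\varphi_j(x)^2\le\Lambda(m),\qquad\mu_{2m+1}(\kappa)\le\frac{\Lambda(m)}{m+1}.$$
*The features $\varphi_1,\dots,\varphi_m$ lie in the span of at most $m+4$ members of $\mathcal F$.*

*Proof.* For $i\ge1$, let $N_i=L_{2^i}-L_{2^{i-1}}=E_{2^{i-1}}-E_{2^i}$. Its rank is less than $2^{i+1}$, and $\gamma(N_i)\le2\Gamma_{2^{i-1}}$. Write $N_i(f,x)=\langle u_i(f),v_i(x)\rangle$ with $\|u_i\|\le1$ and $\|v_i\|\le2\Gamma_{2^{i-1}}$.

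Project the $v_i(x)$ onto the closed span of the $u_i(f)$. Then project the $u_i(f)$ onto the closed span of the new $v_i(x)$. This preserves the inner products and the norm bounds, and both families now span the same space densely. On that space, $w\mapsto\langle w,v_i(\cdot)\rangle$ is injective and maps the span of the $u_i(f)$ onto the row space of $N_i$. So the space has dimension $\operatorname{rank}N_i$, and each coordinate of $v_i$ belongs to the row space. Pad both vectors with zeros to length $2^{i+1}$.

Concatenate the blocks as
$$\varphi(x)=\big((i+1)v_i(x)\big)_{i\ge1},\qquad\theta_f=\big(u_i(f)/(i+1)\big)_{i\ge1}.$$
Then $\|\theta_f\|^2\le\sum_{i\ge1}(i+1)^{-2}<1$. Block $i$ ends at coordinate $2^{i+2}-4$, so it contains a coordinate beyond $m$ only if $2^{i-1}>m/8$. This gives the tail bound. Since $L_1=0$ and $|E_k(f,x)|\le\Gamma_k\to0$, telescoping gives $\langle\theta_f,\varphi(x)\rangle=f(x)$.

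The kernel $\kappa$ is the sum of a kernel of rank at most $m$ and a kernel whose trace is at most $\Lambda(m)$ under every $\mathcal D$. Weyl's inequality gives the eigenvalue bound. Finally, if coordinate $m$ lies in block $i$, the first $i$ blocks use fewer than $\sum_{l\le i}2^l<2^{i+1}\le m+4$ members of $\mathcal F$. ∎

### 4.4 Bounding the regret of RidgeFTRL

**Lemma 12.** *Suppose that $\|\varphi(x)\|\le B$ with $B\ge1$, and that $\sum_{j>k}\varphi_j(x)^2\le k\beta^2$ for some $k\ge1$ and all $x$. Suppose also that every $f\in\mathcal F$ is uniformly within $\beta$ of $\langle\theta_f,\varphi\rangle$ for some $\|\theta_f\|\le1$. With $\eta=1/\lceil\sqrt{kT}\rceil$ and $M=\lceil4B^8\beta^{-10}\rceil$, RidgeFTRL has regret*
$$R_T\le CK\big(\sqrt{kT}\ln(eT)+\beta T\big).$$

*Proof.* Following Neu and Olkhovskaya (2020), we evaluate all policies and losses at an independent context $X_0\sim\mathcal D$. Let $\mathbb E_t$ denote expectation given the earlier rounds, $\ell_t$, and the $M$ samples of round $t$. Define the bias
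$$b_t(x,a)=\langle\mathbb E_t\widehat\theta_{t,a},\varphi(x)\rangle-\ell_t(x,a).$$

*Bias and variance.* Fix $t$ and $a$. Write $S=S_{t,a}$, $\widehat\theta=\widehat\theta_{t,a}$ and $\Sigma=\mathbb E_{x\sim\mathcal D}[\pi_t(a|x)\varphi(x)\varphi(x)^\top]$. The sample average in $S$ has mean squared Frobenius error at most $B^4/M$. By Markov's inequality, except with probability $\beta^6/(4B^4)$,
$$\beta^2I\preceq S-\Sigma\preceq3\beta^2I.$$

Suppose that this event holds. Write $\ell_t(\cdot,a)=\langle\theta,\varphi\rangle+\zeta$ with $\|\theta\|\le1$ and $|\zeta|\le\beta$, and let $w=\mathbb E_{x\sim\mathcal D}[\pi_t(a|x)\zeta(x)\varphi(x)]$. By Cauchy–Schwarz, $|\langle w,v\rangle|\le\beta\|v\|_\Sigma\le\beta\|v\|_S$ for all $v$, so $\|w\|_{S^{-1}}\le\beta$. Since $\mathbb E_t\widehat\theta=S^{-1}(\Sigma\theta+w)$,
$$\|\mathbb E_t\widehat\theta-\theta\|_\Sigma\le\|\mathbb E_t\widehat\theta-\theta\|_S=\|(\Sigma-S)\theta+w\|_{S^{-1}}\le4\beta.$$
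Adding the error $\zeta$ gives $\mathbb E_{x\sim\mathcal D}[\pi_t(a|x)b_t(x,a)^2]\le25\beta^2$. The eigenvalues of $\Sigma$ beyond the $k$th sum to at most $\sum_{j>k}\Sigma_{jj}\le k\beta^2$. Hence
$$\mathbb E_t\|\widehat\theta\|_\Sigma^2\le\mathbb E_t\|\widehat\theta\|_S^2\le4\operatorname{tr}(S^{-1}\Sigma)\le4\operatorname{tr}\big((\Sigma+\beta^2I)^{-1}\Sigma\big)\le8k.$$

On the exceptional event we use $|\langle\widehat\theta,\varphi\rangle|\le B^2/\beta^2$ and $|b_t|\le2B^2/\beta^2$. This event adds at most $\beta^2$ to either expectation, so
$$\mathbb E\big[\pi_t(a|X_0)b_t(X_0,a)^2\big]\le26\beta^2,\qquad\mathbb E\big[\pi_t(a|X_0)\langle\widehat\theta_{t,a},\varphi(X_0)\rangle^2\big]\le9k.\tag{4}$$

*Decomposition.* We now omit $X_0$ and regard policies and losses as vectors in $\mathbb R^K$. Fix a comparator $\pi^*$ and let $q=(1-\frac1T)\pi^*+\frac1{KT}\mathbf 1$. Since $\|\pi_t-p_t\|_1\le4K\beta$, the regret against $\pi^*$ is at most
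$$2+4K\beta T+\mathbb E\sum_t\langle p_t-q,\widehat\ell_t\rangle+\mathbb E\sum_t\langle p_t-q,\ \beta/\pi_t-b_t\rangle.$$
For the last sum, use $|b_t|\le\beta/\pi_t+\pi_tb_t^2/(4\beta)$ in each coordinate. The terms $q\beta/\pi_t$ cancel. Since $p_t\le2\pi_t$,
$$\langle p_t-q,\ \beta/\pi_t-b_t\rangle\le4K\beta+\frac1{2\beta}\sum_a\pi_t(a)b_t(a)^2.$$
By (4), this has expectation at most $17K\beta$.

For the other sum, let $\Psi(p)=\sum_a\ln(1/p_a)$. For arbitrary real loss vectors, log-barrier FTRL satisfies (Dai et al., 2023, Lemma 3.1)
$$\sum_t\langle p_t-q,\widehat\ell_t\rangle\le\frac{\Psi(q)-\Psi(p_1)}\eta+\eta\sum_{t,a}p_t(a)\widehat\ell_t(a)^2.$$
Here $\Psi(q)-\Psi(p_1)\le K\ln T$. Because $\beta/\pi_t\le1$, the bound (4) gives $\mathbb E\sum_ap_t(a)\widehat\ell_t(a)^2\le36Kk+2$. Substituting $\eta$ completes the proof. ∎

### 4.5 The proof of Theorem 1

*Lower bound.* By (3), $\varepsilon_1\ge\sigma_k/4$. If $\sigma_k\le T^{-1/2}$, then (2) with one context gives $R_T^*\ge T\sigma_k/32$.

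Otherwise, put $\vartheta=1/(2\ln(eT))$ and $m=\lceil\vartheta k/2\rceil$. Fewer than $\vartheta k$ indices $i\le k$ have $\lceil i/2\rceil<m$. Since $\varepsilon_j/2\le1$ for all $j$, inequality (3) gives $\sigma_k/8\le(\varepsilon_m/2)^{1-\vartheta}$. Therefore
$$\frac{\varepsilon_m}2\ge\Big(\frac{\sigma_k}8\Big)^{1+2\vartheta}\ge\frac{\sigma_k}8\,(8\sqrt T)^{-1/\ln(eT)}\ge\frac{\sigma_k}{64}.$$
Applying (2) with $m$ contexts proves the lower bound.

*Upper bound.* Let $\mathcal F'$ be the net defining $h_T$, and let $\rho=\max\{\sigma_k,T^{-1/2}\}$. Play arbitrarily in round one. For $N=1,2,4,\dots$, treat rounds $N+1,\dots,\min\{2N,T\}$ as an epoch.

At the start of an epoch, apply Lemma 9 to the empirical distribution $\widehat{\mathcal D}$ of $X_1,\dots,X_N$. It gives a net $\mathcal C$ with $\ln|\mathcal C|\le Ckh_T\ln(eT)$. Run Exp4 with feedback $(Y_t+2)/4$ on the policies $x\mapsto\arg\min_ag_a(x)$, for $(g_a)\in\mathcal C^K$.

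With $J$ experts and losses in $[0,1]$, Exp4 has expected regret at most $\sqrt{2NK\ln J}$ over $N$ rounds against each fixed expert, even for an adaptive adversary (Bubeck and Cesa-Bianchi, 2012, Theorem 4.2). This applies to noisy feedback, since we may imagine that the feedback of every action is drawn before $A_t$. Given the first $N$ rounds, the regret against each of our policies is thus at most $CK\sqrt{Nkh_T\ln(eT)}$.

It remains to compare these policies with an arbitrary one. Let $\bar\ell_a$ be the conditional expectation, given the first $N$ rounds, of the average of $\ell_t(\cdot,a)$ over the epoch. Since $X_t$ is independent of $\ell_t$ and the past, a policy $\pi$ has conditional average loss $\mathbb E_{x\sim\mathcal D}[\bar\ell_{\pi(x)}(x)]$.

The function $\bar\ell_a$ is uniformly within $1/T$ of some $u_a\in\operatorname{conv}\mathcal F'$. Choose $g_a\in\mathcal C$ within $6\rho$ of $u_a$ in $L_2(\widehat{\mathcal D})$. Per round, the loss of the corresponding policy exceeds that of any other policy by at most
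$$\sum_a\|g_a-\bar\ell_a\|_{L_1(\mathcal D)}\le K(6\rho+1/T+Z_N),$$
where
$$Z_N=\sup_{u,v\in\operatorname{conv}\mathcal F'}\big(\|u-v\|_{L_1(\mathcal D)}-\|u-v\|_{L_1(\widehat{\mathcal D})}\big).$$
By symmetrization and contraction, $\mathbb EZ_N$ is at most four times the Rademacher average of $\operatorname{conv}\mathcal F'$. This average equals that of $\mathcal F'$, so $\mathbb EZ_N\le4\sqrt{2\ln|\mathcal F'|/N}$. Summing over the epochs proves the upper bound.

For the final statement, take $k=d_T$ in the lower bound when $d_T\ge1$, and $k=d_T+1$ in the upper bound. ∎

### 4.6 The proofs of Theorems 3 and 2

*Theorem 3(a).* If $\varepsilon_k>0$, let $T_k=\lceil k/\varepsilon_k^2\rceil$. Since $\varepsilon_k\le2$, this choice and (2) give
$$\varepsilon_k^2\le5k/T_k\qquad\text{and}\qquad\sqrt{kT_k}\le8R^*_{T_k}.\tag{5}$$
If $R_T^*\le AT^{\alpha_c}$, it follows that $T_k\ge(k/(64A^2))^{c+1}$. Hence $\varepsilon_k^2\le5(8A)^{2c+2}k^{-c}$. Substitute this in (3) and use $\prod_{i\le k}\lceil i/2\rceil\ge(k/(2e))^k$ to get the bound on $\mu_k(\mathcal F)$.

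For the converse, the case $T<H$ follows from $R_T^*\le2T$. For $T\ge H$, apply Theorem 1 with $k=\lceil A^2(T/H)^{1/(c+1)}\rceil$.

Now let $\mathcal F$ be finite. If $T\le|\mathcal F|^{2c+2}$, then $h_T\ln(eT)\le C_c\ln^2|\mathcal F|$. For larger $T$, apply Theorem 1 with $k=|\mathcal F|$, for which $\sigma_k=0$ because $0\in\mathcal F$. This gives $R_T^*\le CKT^{\frac12+\frac1{4c+4}}\ln(eT)\le C_cKT^{\alpha_c}$.

*Theorem 3(b).* By Lemma 8, Lemma 10 applies with $\delta_k=e^{c/2}\sqrt g\,k^{1-c/2}$. Since $c>2$, we get $\Gamma_k\le C_c\sqrt g\,k^{1-c/2}\ln(ek)$, and therefore
$$\Lambda(m)\le\overline\Lambda(m):=C_c\,g\,(m+1)^{2-c}\ln^4(e(m+1)).\tag{6}$$
Lemma 11 provides the kernel.

Conversely, a covering kernel gives a factorization $\mathcal F_{P,\mathcal D}=\Theta\Phi$, where $\Theta$ has rows $\sqrt{P(f)}\,\theta_f$ and $\Phi$ has columns $\sqrt{\mathcal D(x)}\,\varphi(x)$. The Hilbert–Schmidt norm of $\Theta$ is at most one, so $s_k(\Theta)^2\le1/k$. Also $s_k(\Phi)^2\le\mu_k(\kappa)$. The inequality $s_{2k-1}(\Theta\Phi)\le s_k(\Theta)s_k(\Phi)$ yields
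$$\mu_{2k-1}(\mathcal F)\le\mu_k(\kappa)/k,\tag{7}$$
which proves the claim.

*Theorem 3(c).* Call a nonnegative sequence *fast* if it is $O(\exp(-k^q))$ for some $q>0$. This property is preserved by taking positive powers, multiplying by polynomials, rescaling the index by a constant, and taking tail sums or running geometric means.

If $(\sigma_k)$ is fast, Lemma 8 allows a fast decreasing choice of $(\delta_k)$. Then $(\Gamma_k)$ and $(\Lambda(m))$ are fast too.

Suppose that $R_T^*=\widetilde O(\sqrt T)$. By (5), $\ln T_k$ grows at least as a positive power of $k$, so $(\varepsilon_k)$ is fast. By (3), so is $(\sigma_k)$, and Lemma 11 gives the required kernel.

Conversely, such a kernel makes $(\sigma_k)$ fast by (7). Choose $k$ polylogarithmic in $T$ with $\sigma_k,\Gamma_k\le1/(4T)$. By Lemma 10, $\mathcal F$ is uniformly within $1/(4T)$ of the supremum-norm ball of radius two in a space of dimension less than $k$. That ball has a $1/(4T)$-net of size at most $(17T)^k$. So $h_T$ is polylogarithmic, and Theorem 1 gives $R_T^*=\widetilde O(\sqrt T)$.

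Finally, if $\mathcal F$ contains $k$ linearly independent functions, their values at suitable $k$ points span a full-dimensional simplex with the origin. Then $\varepsilon_k>0$, and (5) with $R_T^*\le A\sqrt T$ gives $k\le64A^2$. ∎

*Theorem 2.* By (1), (3) and Carleman's inequality,
$$\gamma(\mathcal F)\le\sum_k\sigma_k\le8e\sum_k\varepsilon_k.$$
For $u\in(0,2]$, let $N(u)$ be the number of indices $k$ with $\varepsilon_k\ge u$. By (2), we have $16R_T^*/T\ge u$ for every $T\le4N(u)/u^2$. There are at least $2N(u)/u^2$ such positive integers $T$. Hence
$$\sum_T\Big(\frac{16R_T^*}T\Big)^3=\int_0^\infty3u^2\,\Big|\Big\{T:\frac{16R_T^*}T\ge u\Big\}\Big|\,du\ge6\int_0^2N(u)\,du=6\sum_k\varepsilon_k.$$
This proves the first claim.

For a finite class, we use Theorem 3(a) with $c=2$. If $R_T^*\le AT^{2/3}$ for all $T$, then $\sigma_k\le CA^3/k$. Since $\sigma_k=0$ for $k\ge|\mathcal F|$, we obtain $\gamma(\mathcal F)\le CA^3\ln|\mathcal F|$. In the other direction, $\sigma_k\le\gamma(\mathcal F)/k$, so the converse part applies with $A^3=\max\{\gamma(\mathcal F),1\}$. ∎

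### 4.7 The proof of Theorem 4

By Theorem 3(a), a circuit class belongs to $\mathfrak C_c$ if and only if $\mu_k(\mathcal F_n)\le gk^{-c}$ for all $k$, with $1\le g\le\mathrm{poly}(n)$.

*Part (a).* Take the features of Lemma 11, whose tails satisfy (6). Let $k=\lceil T^{1/c}\rceil$, and let $\beta$ be the smallest power of two with $\beta^2\ge4\overline\Lambda(k)/k$. Both $\sqrt{kT}$ and $\beta T$ are at most $\mathrm{poly}(n,\ln T)\,T^{\frac12(1+\frac1c)}$. If $\beta>1/(4K)$, every learner meets the claimed bound.

Otherwise, keep the first $m$ features, where $\overline\Lambda(m)\le\beta^2/4$. Since $c>2$, we can take $m=\mathrm{poly}(n,T)$. Round these features as in Appendix C, which changes the feature vector by at most $\beta/2$ in norm.

Every loss is then approximated to within $\beta$. The squared tail beyond coordinate $k$ is at most $(\sqrt k\beta/2+\beta/2)^2\le k\beta^2$. So Lemma 12 applies with $B=1+\overline\Lambda(0)^{1/2}$ and gives the regret bound. Appendix C shows that the learner is efficient.

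For the remaining parts, our assumption provides two primitives, both secure against polynomial-size circuits (Håstad et al., 1999; Goldreich et al., 1986). One is a pseudorandom generator $G:\{0,1\}^n\to\{0,1\}^{3n}$. The other is a family of pseudorandom functions $\chi_w:\{0,\dots,2^n-1\}\to\{\pm1\}$ with keys $w\in\{0,1\}^n$.

*Part (b).* For $0\le i\le n$, let $\rho_i=2^{-\lceil i(c-1)/2\rceil}$. Let $\mathcal F_n$ consist of zero and all functions
$$f_{w,i}(x)=\rho_i\,\chi_w(x)\,\mathbb I\{x<2^i\}.$$
Setting the first $2^i$ columns of $\mathcal F_n$ to zero is a change of rank at most $2^i$, and it leaves entries bounded by $\rho_i$. Hence $\mu_{2^{i+1}}(\mathcal F_n)\le\rho_i^2/2^i\le2^{-ic}$. The spectrum vanishes beyond index $2^n$. So $\mu_k(\mathcal F_n)\le4^ck^{-c}$, and the class belongs to $\mathfrak C_c$.

Suppose that an efficient learner has regret $\mathrm{poly}(n)\,T^\omega$ with $\omega<\frac12(1+\frac1c)$. For a constant $Q$, put
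$$i=\lceil Q\log_2n\rceil,\qquad k=2^i,\qquad T=\lfloor k/(4\rho_i^2)\rfloor.$$
Then $T=\Theta(k^c)$ is polynomial in $n$, and $\rho_iT=\Theta(T^{\frac12(1+\frac1c)})$. If $Q$ is large enough, the regret is at most $\rho_iT/8$ for all large $n$.

Let $\mathcal D$ be uniform on $\{0,\dots,k-1\}$, and let $Y_t\in\{\pm2\}$. Give action one the loss $f_{w,i}$ for a uniform key $w$, and give all other actions zero loss. Each mistake costs $\rho_i$, so some fixed round $t$ is a mistake with probability at most $1/8$.

A polynomial-size circuit with oracle access to $\chi_w$ can simulate this game and test for a mistake in round $t$. If the oracle is a uniformly random function, Lemma 6 shows that a mistake has probability at least $1/4$. This contradicts pseudorandomness.

*Part (c).* We hide the key with the commitment scheme of Naor (1991). Fix $r\in\{0,1\}^{3n}$ that is not of the form $G(u)\oplus G(u')$. Such a string exists because at most $2^{2n}$ strings have this form. A *tag* for $w$ is a tuple
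$$y=\big(G(u_j)\oplus w_jr\big)_{j\le n},\qquad u_1,\dots,u_n\in\{0,1\}^n.$$
By the choice of $r$, a tag determines its key $w(y)$. Contexts are pairs $(y',x)$ of a $3n^2$-bit string and an integer $0\le x<2^n$. Let $\mathcal F_n$ consist of zero and, for each tag $y$, the function
$$f_y(y',x)=\mathbb I\{y'=y\}\,\chi_{w(y)}(x).$$
These functions have small circuits and disjoint supports. The features $\varphi=(f_y)_y$ show that $\gamma(\mathcal F_n)\le1$. Hence $\mu_k(\mathcal F_n)\le k^{-2}$, and the class belongs to $\mathfrak C_2$.

Suppose that an efficient learner has regret $\mathrm{poly}(n)\,T^\omega$ with $\omega<1$. Choose $T=\mathrm{poly}(n)$ so that this is at most $T/8$. Draw $w,u_1,\dots,u_n$ uniformly and form the tag $y$. Play the game of part (b), with $\mathcal D$ uniform on the contexts $(y,x)$ and loss $\chi_w(x)$ for action one. Some fixed round is a mistake with probability at most $1/8$.

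Now replace the strings $G(u_j)$ by uniform strings, which makes $y$ independent of $w$. Then replace $\chi_w$ by a uniformly random function. The game can be simulated by a polynomial-size circuit, so each replacement changes the mistake probability negligibly. In the resulting game, Lemma 6 applies conditionally on $y$, with $k=2^n$ and $\rho=1$. It gives mistake probability at least $1/4$ for large $n$, a contradiction. ∎

## 5 Discussion

Our results show that the modeling choices of Neu et al. (2024) are forced. Every loss class with regret exponent below $2/3$ is covered by a kernel with polynomial eigendecay. Every class with nearly $\sqrt T$ regret is covered by one with stretched-exponential eigendecay. In particular, the stochastic guarantee of $\mathrm{poly}(\ln|\mathcal F|)\sqrt T$ has no adversarial counterpart against all policies, unless the class spans a linear space of dimension $\mathrm{poly}(\ln|\mathcal F|)$.

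The exponent $\frac12(1+\frac1c)$ in Theorem 4 has the same form as theirs, but our $c$ describes the spectrum of the class and theirs describes a covering kernel. In their setting, with $\mu_j\le gj^{-c}$ and bounded eigenfunctions, Lemma 12 applies to truncated Mercer features with $k\approx T^{1/(c+1)}$ and $\beta\approx k^{-c/2}$. It gives regret $\widetilde O(KT^{\alpha_c})$, which is below the rate they conjectured to be optimal.

Theorem 1 leaves a gap that is linear in $K$ and polynomial in $h_T$. We have not tried to optimize the dependence on $K$. Some power of $h_T$ is unavoidable. Indeed, if $\mathcal F$ contains all sign patterns on $T$ contexts, then $d_T\le\sqrt T$, while (2) gives $R_T^*\ge T/8$.

Finally, Theorem 4 has two limitations. Its learner samples from $\mathcal D$ and has the kernel built in, and we give no efficient procedure for finding that kernel. Its lower bounds concern the worst class with a given statistical rate, so particular classes may be easier. We do not know whether an efficient learner can attain the exponent $2/3$ for logistic losses with unit-norm parameters.

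## Appendix A. The factorization norm

For a finite real matrix, $\gamma$ is the factorization norm usually written $\gamma_2$. Its defining minimum is attained, and (1) is Theorem 9 of Lee et al. (2008); see also Matoušek et al. (2020).

To extend (1) to an infinite matrix $E$, suppose that all its finite submatrices have $\gamma\le B$. A factorization with bound $B$ is the same as a positive semidefinite array, indexed by the disjoint union of the rows and columns, with the following properties. Its diagonal is at most $1$ on rows and at most $B^2$ on columns, and its off-diagonal block is $E$.

Restrict all entries to absolute value at most $\max\{1,B^2\}$. The conditions on any finite set of indices are closed and can be satisfied. By Tychonoff's theorem, they can all be satisfied at once. So $\gamma(E)$ is the supremum over finite submatrices, it is attained by a factorization when finite, and (1) follows.

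## Appendix B. Omitted proofs

### B.1 Proof of Lemma 6

Fix $i$ and all signs except $\xi_i$. The conditional probability that $Y_t=2$ always lies in $[1/4,3/4]$. Flipping $\xi_i$ changes it by at most $\rho/2$, and only when $X_t=x_i$. Such a round contributes at most $(\rho/2)^2/(3/16)=4\rho^2/3$ to the Kullback–Leibler divergence.

By the chain rule, the two laws of the learner's history before round $t$ have divergence at most $4T\rho^2/(3k)\le1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$.

Condition on $X_t=x_i$, which is independent of that history. The mistake event is $\{A_t=1\}$ when $\xi_i=1$, and its complement when $\xi_i=-1$. The two mistake probabilities therefore sum to at least $1/2$. Averaging over $\xi$ and $i$ proves the lemma. ∎

### B.2 Proof of Corollary 5

The map $w\mapsto\tanh\langle w,\cdot\rangle$ is $1$-Lipschitz into the supremum norm, so $h_T\le Cn\ln(erT)$. The exponent $3/4$ follows from Theorem 3(a) with $c=1$.

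For $r=1$, write $\tanh u=\sum_ja_ju^j$, where $\sum_j|a_j|=\tan1<2$. Since $\langle w,x\rangle^j=\langle w^{\otimes j},x^{\otimes j}\rangle$, we have $\gamma(\mathcal F)\le2$. The exponent $2/3$ follows from Theorem 3(a) with $c=2$.

For the lower bounds, take $x$ uniform on $\{\pm n^{-1/2}\}^n$ and $w$ uniform on $\{\pm rn^{-1/2}\}^n$. The weighted loss matrix is then a convolution on the Boolean cube. Each of the $\binom nj$ Walsh functions of degree $j$ is an eigenvector with eigenvalue
$$\lambda_j=\mathbb E\Big[\xi_1\cdots\xi_j\tanh\Big(\frac rn\sum_{i\le n}\xi_i\Big)\Big]=\Big(\frac rn\Big)^j\,\mathbb E\Big[\tanh^{(j)}\Big(\frac rn\Big(\sum_{i\le j}U_i+\sum_{i>j}\xi_i\Big)\Big)\Big].$$
Here the $\xi_i$ are independent signs and the $U_i$ are independent and uniform on $[-1,1]$. The second equality applies the fundamental theorem of calculus in each of the first $j$ coordinates.

Fix $j$ and let $n\to\infty$. Since $\tanh^{(j)}$ is bounded and continuous, the last expectation tends to $\tanh^{(j)}(0)$ if $r=1$. If $r=\sqrt n$, it tends to $\mathbb E[\tanh^{(j)}(Z)]$ for a standard Gaussian $Z$. Up to normalization, these limits are the Taylor and Hermite coefficients of $\tanh$. In either case infinitely many are nonzero, because $\tanh$ is not a polynomial.

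For such a $j$ and $k=\binom nj$, we have $\sigma_k=\Omega((r/n)^j)$. Apply Theorem 1 with $T=n^{3j}$ if $r=1$, and with $T=n^{2j}$ if $r=\sqrt n$. This gives
$$R_T^*=\Omega\big(T^{2/3}/\sqrt{\ln T}\big)\qquad\text{and}\qquad R_T^*=\Omega\big(T^{3/4}/\sqrt{\ln T}\big),$$
respectively. Since $j$ can be arbitrarily large, no factor $\mathrm{poly}(n,\ln T)$ can compensate for a smaller exponent. ∎

## Appendix C. Implementing RidgeFTRL

We check that the learner in Theorem 4(a) has polynomial size. The parameters $m$, $B$, $1/\beta$, $1/\eta$ and $M$ are all $\mathrm{poly}(n,T)$.

**Features.** By Lemma 11, we can write $\varphi_j=\sum_lw_{jl}f_l$ for $j\le m$, using at most $m+4$ linearly independent functions $f_l\in\mathcal F_n$. Choose contexts at which these functions form an invertible matrix. Its entries have $\mathrm{poly}(n)$ bits, and $|\varphi_j|\le B$. Cramer's rule thus gives $|w_{jl}|\le B\,2^{\mathrm{poly}(n,m)}$.

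Round each $w_{jl}$ to a binary fraction with error at most $\beta/(2(m+4)^2)$. This changes every feature vector by at most $\beta/2$ in norm. The rounded coefficients and the circuits for the $f_l$ have polynomial total size and are built into the learner.

**Policies.** Let $L_a\ge0$ be the cumulative loss estimates at $x$, after subtracting their minimum. The FTRL solution is $p_a=1/(\eta L_a+\nu)$ for a normalizer $\nu\in[1,K]$, and each $p_a$ is $1$-Lipschitz in $\nu$. Bisection therefore finds rational numbers $\tilde p_a\in[p_a,p_a+\beta]$.

Round each $(1-2K\beta)\tilde p_a$ up to a multiple of $\beta$. The results are positive and sum to at most one. Assigning the remaining mass to action one gives a valid $\pi_t(\cdot|x)$. Since $\beta$ is a power of two, it can be sampled exactly from random bits.

**Running time.** The learner stores the vectors $\widehat\theta_{\tau,a}$. To evaluate $\pi_t(\cdot|x)$, it computes $\pi_1,\widehat\ell_1,\pi_2,\dots,\pi_t$ at $x$ in this order. It does so at $M+1$ contexts per round.

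All policy values are multiples of $\beta$. Hence the entries of $S_{t,a}$ have polynomial bit length, with a bound that does not grow from round to round. Exact Gaussian elimination computes $\widehat\theta_{t,a}$ in polynomial time, and each cumulative estimate is a sum of at most $T$ rationals of polynomial length. The whole computation takes $\mathrm{poly}(n,T)$ bit operations.
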